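# How Long Is the Mean Typical? Concentration Horizons for the Randomized Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Kaczmarz method is usually described by its expected squared error. We ask for how many iterations an individual run stays close to this expectation in relative terms. We consider $m\times n$ systems with unit rows and condition number one, where the expectation is known exactly and does not depend on $m$.

The answer does depend on $m$. For a class of incoherent matrices with $m/n\to\gamma>1$, a run from a generic starting point follows its mean for order $n^{1/(2-\gamma)}$ iterations if $\gamma<3/2$, order $n^2/\log n$ if $\gamma=3/2$, and order $n^2$ if $\gamma>3/2$. We find the limit law of the error on each scale, with explicit constants. It is lognormal for $\gamma\ge 3/2$, and it is the stochastic exponential of a stable process for $\gamma<3/2$. We also prove nonasymptotic confidence bands for the whole trajectory.

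## 1. Introduction

The randomized Kaczmarz (RK) method solves a consistent system $\mathbf{Ax}=\mathbf b$ by repeatedly projecting onto the solution set of one random equation. Suppose that $\mathbf A\in\mathbb R^{m\times n}$ has full column rank and that its rows $\mathbf a_i$ are sampled in proportion to their squared norms. Strohmer and Vershynin [15] proved that the error $\mathbf e_k=\mathbf x_k-\mathbf x^*$ satisfies
$$
\mathbb E\|\mathbf e_k\|^2\le r^k\|\mathbf e_0\|^2,\qquad r=1-\sigma_{\min}^2(\mathbf A)/\|\mathbf A\|_F^2. \tag{1}
$$
Anderson, Collins, Haddock, Lok and Rebrova [2] recently studied confidence intervals around the mean, and observed that their intervals depend strongly on the conditioning of $\mathbf A$. This leads to the question of what limits concentration when the conditioning is perfect. *For how many iterations does the error then stay close to its mean?*

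We assume throughout that $m>n\ge2$, that $\mathbf e_0\ne\mathbf 0$, and that the rows form a *unit-norm tight frame*:
$$
\|\mathbf a_i\|=1,\qquad \mathbf A^\top\mathbf A=\gamma_n\mathbf I,\qquad \gamma_n:=m/n.
$$
Rows are then sampled uniformly, $r=1-1/n$, and (1) is an equality. The ratio of the squared error to its mean,
$$
M_k:=\frac{\|\mathbf e_k\|^2}{r^k\|\mathbf e_0\|^2},
$$
is a nonnegative martingale. We call the number of iterations for which it stays near $1$ the *concentration horizon*. In Section 2 we bound the horizon nonasymptotically, and in Section 3 we find the law of $M_k$ on that scale.

### 1.1 A simple fourth moment bound

The first tool to try is the variance. Put $\mathbf G=\mathbf A\mathbf A^\top$, $\mathbf z_k=r^{-k/2}\mathbf e_k/\|\mathbf e_0\|$ and $\mathbf y=\mathbf A\mathbf z_k$. Since $\mathbf G^2=\gamma_n\mathbf G$,
$$
\sum_j y_j^2=\gamma_nM_k,\qquad \sum_{j:j\ne i}G_{ij}y_j=(\gamma_n-1)y_i,\qquad \sum_{j:j\ne i}G_{ij}^2=\gamma_n-1. \tag{2}
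$$
Sampling row $j$ produces the update
$$
M_k\mapsto\frac{M_k-y_j^2}{r},\qquad y_i\mapsto \frac{y_i-h_{ij}}{\sqrt r},\qquad h_{ij}:=G_{ij}y_j. \tag{3}
$$

**Lemma 1.1.** *If $\gamma_n<3/2$, then*
$$
\mathbb E M_k^2\ge\frac1n\left(\frac{1-(4\gamma_n-3)/m}{r^2}\right)^k=\frac1n\left(1+\frac{3-2\gamma_n}{m}+O(n^{-2})\right)^k.
$$

*Proof.* We have $(y_i-h_{ij})^4\ge y_i^4-4y_i^3h_{ij}$. By (2), the sum of the right side over $j\ne i$ is $(m-4\gamma_n+3)y_i^4$. Iterate the resulting bound on $\mathbb E\sum_iy_i^4$, and use $\gamma_nM_k^2/n\le\sum_iy_i^4\le\gamma_nM_k^2$. ∎

For a fixed aspect ratio below $3/2$, Chebyshev's inequality therefore stops certifying concentration after $O(n\log n)$ iterations. We show that for incoherent matrices the error stays concentrated polynomially longer.

### 1.2 Contributions

Let $\nu=\max_{i\ne j}|G_{ij}|$ be the coherence, and define the initial *weights* $w_{0,i}=\langle\mathbf a_i,\mathbf e_0\rangle^2/\|\mathbf e_0\|^2$. Our first result is a two-sided confidence band for the trajectory.

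**Theorem 1.2.** *Fix $1<\gamma_-\le\gamma_+$ and $q\in(1,2]$ with $q(2-\gamma_-)<1$. There is $C=C(q,\gamma_\pm)$ such that, if $n\ge C$ and $\gamma_n\in[\gamma_-,\gamma_+]$, then for all $k$ and $0<\theta\le1/2$,*
$$
\mathbb P\Big(\max_{l\le k}|M_l-1|\ge\theta\Big)\le\frac{C}{\theta^q}\Big(\sum_iw_{0,i}^q+(k+m)\nu^{2q}\Big).
$$

If $\nu=O(n^{-1/2})$ and the initial weights are small, this band holds for $k\ll n^q$. When $m<3n/2$, the theorem requires $q<n/(2n-m)$. Our second result shows that no tight frame and no starting point can improve this exponent.

**Theorem 1.3.** *Fix $1<\gamma_-\le\gamma_+<3/2$. There is $C=C(\gamma_\pm)$ such that, if $n\ge C$ and $\gamma_n\in[\gamma_-,\gamma_+]$, then*
$$
\mathbb E\min\{k:M_k\notin(1/2,2)\}\le C\,n^{n/(2n-m)}.
$$

These theorems are proved in Subsections 2.2 and 2.3.

Our main result concerns sequences of systems with $n\to\infty$. Define $\mathbf Q\in\mathbb R^{m\times m}$ by $Q_{ij}=G_{ij}^2\mathbf 1_{i\ne j}-(\gamma_n-1)/m$. We assume that, for some fixed $\gamma>1$, $\delta\in(0,1/2]$ and $\omega\in[0,1]$:

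- **(A1)** $|\gamma_n-\gamma|\le n^{-\delta}$, $\ \nu\le n^{-1/2+o(1)}$, and $\|\mathbf Q\|\le n^{-\delta}$.
- **(A2)** The largest initial weight tends to $\omega$, and all others are at most $n^{-\delta}$.

Subsection 3.4 gives matrices satisfying (A1) for every $\gamma>1$. A uniformly random initial direction satisfies (A2) with $\omega=0$, with high probability.

Set $\beta=1/(2-\gamma)$ for $\gamma\le3/2$, and $\beta=2$ otherwise. Let $\zeta$ be standard normal and $c_\beta=(\beta-1)^{2\beta}\,\mathbb E|\zeta|^{2\beta}$. Define $K_n$ and $\Lambda$ as follows.

| Aspect ratio | $K_n$ | $\Lambda(s)$ |
|---|---|---|
| $1<\gamma<3/2$ | $n^{\beta}$ | $c_\beta\int_0^\infty\big((1+x)^s-1-sx\big)\,\beta x^{-\beta-1}dx$ |
| $\gamma=3/2$ | $n^2/\log n$ | $3s(s-1)$ |
| $\gamma>3/2$ | $n^2$ | $\frac{4\gamma-3}{4\gamma-6}\,s(s-1)$ |

Let $Z_t>0$ be the random variable with $\mathbb EZ_t^s=e^{t\Lambda(s)}$ for $0<s<1$. It is lognormal if $\gamma\ge3/2$. Otherwise it is the stochastic exponential, at time $t$, of a centered $\beta$-stable process with positive jumps. Finally, let
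$$
W=(\gamma-1)\int_0^Te^{(2-\gamma)v}\,dv,
$$
where $T$ is a standard exponential variable independent of $Z_t$. This is a generalized Pareto variable with mean one.

**Theorem 1.4.** *Assume (A1) and (A2).*

*(a) For every $t>0$, $\ M_{\lfloor tK_n\rfloor}$ converges in distribution to $(1-\omega+\omega W)Z_t$.*

*(b) Suppose that $\omega=0$. If $k/K_n\to0$, then $\max_{l\le k}|M_l-1|\to0$ in probability. If $k/K_n\to\infty$, then $\sup_{l\ge k}M_l\to0$ in probability.*

For example, the aspect ratios $10/9$, $4/3$ and $2$ give horizons $n^{9/8}$, $n^{3/2}$ and $n^2$. These systems all have the same condition number and the same expected squared error at every iteration.

The following picture guides the proof. An entry of the normalized residual is reset to zero whenever its row is sampled. It avoids resetting for $v$ passes through the data with probability about $e^{-v}$, and meanwhile its square is multiplied by about $e^{(2-\gamma)v}$. For $\gamma<2$, the squared entries thus acquire a power-law tail of index $1/(2-\gamma)$. This index is below $2$ exactly when $\gamma<3/2$.

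### 1.3 Related work

Agaskar, Wang and Lu [1] computed the mean squared error of RK exactly, observed that typical runs can be much faster, and approximated the typical rate by a replica calculation. For independent directions drawn uniformly from the sphere, the log-error is a sum of i.i.d. terms [4]. Lognormal limits for long products of large matrices with independent entries appear in [8].

Heavy tails are known for the stationary law of noisy stochastic gradient descent (SGD) [7, 9], and approximately for its multi-pass version [14]. They arise there from steps that can expand the error, whereas every step here is an orthogonal projection. The mechanism described above is closer to diffusion with resetting [5]. That model has power-law tails in a repulsive quadratic potential [12], and a bath of such particles produces stable noise [11].

Two lines of work address concentration directly.

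*1. Variance and martingale bounds.* The argument for [2, Theorem 1.2] gives $\operatorname{Var}\|\mathbf e_k\|^2\le(\mu^k-\eta^{2k})\|\mathbf e_0\|^4$, where $\mu=\eta=r$ for tight frames. (The statement there has $\eta^k$, but the squared mean contributes $\eta^{2k}$.) Thus $\operatorname{Var}M_k\le r^{-k}-1$, which is small only for $k\ll n$. Also, [2, Theorem 1.3(a)] gives the one-sided bound $\mathbb P(\sup_kM_k>1/\epsilon)\le\epsilon$. We use the same normalized process, and control its increments through the residual.

*2. High-dimensional limits.* Paquette, Paquette, Adlam and Pennington [13] prove that quadratic statistics of multi-pass SGD concentrate around a deterministic curve. Fan and Wang [6] obtain limiting dynamics for multi-index models. These results allow non-flat spectra and concern a fixed number of passes. The horizons found here occur after polynomially many passes.

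### 1.4 Notation

We write $\mathbb E_k$ for expectation given the first $k$ sampled rows. The sum $\sum_{i\ne j}$ runs over ordered pairs. Constants $c,C>0$ depend only on fixed parameters and may change between lines. The notation $X\prec Y$, or $X=O_\prec(Y)$, means $|X|\le n^{o(1)}Y$, with a deterministic factor that is uniform over vectors and indices.

## 2. Nonasymptotic Bounds

We first bound moments of single entries and of pairs of entries of the residual. We then prove Theorems 1.2 and 1.3.

For $R\ge2$, let $\tau=\min\{k:M_k\notin(1/R,R)\}$. Given $q$ and $\epsilon$, and writing $\mathbf y=\mathbf{Az}$, define
$$
\phi(y)=(y^2+\epsilon^2)^q,\qquad F(\mathbf z)=\sum_i\phi(y_i),\qquad P(\mathbf z)=\sum_{i\ne j}\phi(y_i)\phi(y_j).
$$
Write $F_k=F(\mathbf z_k)$ and $P_k=P(\mathbf z_k)$. For an integer $N$ and a process $X_k$, put
$$
\langle X\rangle=\frac1m\,\mathbb E\sum_{k<N\wedge\tau}X_k .
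$$

### 2.1 Bounds on the moments of the residual

**Lemma 2.1.** *Let $q,\gamma_\pm$ be as in Theorem 1.2, with $\gamma_n\in[\gamma_-,\gamma_+]$. There are $D\ge1$ and $c,C>0$, depending only on $q,\gamma_\pm$, such that for $\epsilon=D\nu\sqrt R$ and $n\ge C$,*
$$
\mathbb E[F_N;N<\tau]\le e^{-cN/m}F_0+Cm\epsilon^{2q},
$$
$$
\langle F\rangle\le C(F_0+N\epsilon^{2q}),\qquad \langle P\rangle\le C\big(P_0+m\epsilon^{2q}\langle F\rangle\big).
$$

*Proof.* Let $k<\tau$, so that $|h_{ij}|\le\nu|y_j|\le\epsilon/D$ for $i\ne j$. For a set $I$ of one or two indices, put $\Pi_I=\prod_{i\in I}\phi(y_i)$ and $\Pi_I^j=\prod_{i\in I}\phi(y_i-h_{ij})$, with $\Pi_\emptyset=1$. If row $j$ is sampled, the next value $\Pi_I^+$ of $\Pi_I$ is at most $r^{-q|I|}\Pi_I^j$.

For $j\in I$, we have $\Pi_I^j\le C\epsilon^{2q}\Pi_{I\setminus\{j\}}$. For $j\notin I$, the bounds $|(\log\phi)'|\le q/\epsilon$ and $|(\log\phi)''|\le2q/\epsilon^2$ give
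$$
\Pi_I^j\le\Pi_I\Big(1-\sum_{i\in I}\frac{2q\,y_ih_{ij}}{y_i^2+\epsilon^2}+\frac{C\nu^2y_j^2}{\epsilon^2}\Big).
$$
Sum over $j\notin I$ using (2). With $x_i=\epsilon^2/(y_i^2+\epsilon^2)$, this yields
$$
\sum_{j\notin I}\Pi_I^j\le\Pi_I\Big(m-|I|\big(1+2q(\gamma_n-1)\big)+\frac CD+C\sum_{i\in I}x_i\Big).
$$
Now $x_i\le D^{-1}+Dx_i^q=D^{-1}+D\epsilon^{2q}/\phi(y_i)$, and $r^{-q|I|}=1+q|I|\gamma_n/m+O(n^{-2})$. Moreover,
$$
1+2q(\gamma_n-1)-q\gamma_n=1-q(2-\gamma_n)\ge1-q(2-\gamma_-)>0.
$$
Taking $D$ and then $n$ large, we obtain
$$
\mathbb E_k\Pi_I^+\le\Big(1-\frac cm\Big)\Pi_I+\frac{C\epsilon^{2q}}m\sum_{i\in I}\Pi_{I\setminus\{i\}}.
$$
Summing over $I$ shows that, on $\{k<\tau\}$,
$$
\mathbb E_kF_{k+1}\le(1-c/m)F_k+C\epsilon^{2q},\qquad \mathbb E_kP_{k+1}\le(1-c/m)P_k+C\epsilon^{2q}F_k.
$$
Since $\{k+1<\tau\}\subset\{k<\tau\}$, the same recursive inequalities hold for $\mathbb E[F_k;k<\tau]$ and $\mathbb E[P_k;k<\tau]$. Iterating and summing them proves the lemma. ∎

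### 2.2 High-probability bounds

*Proof of Theorem 1.2.* Take $R=2$ and $N=k$. By (3), $M_{l+1}-M_l$ is the centered version of $-y_j^2/r$. Hence $\mathbb E_l|M_{l+1}-M_l|^q\le CF_l/m$.

The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum_l d_l|^q\le2\sum_l\mathbb E|d_l|^q$ for martingale differences $d_l$ and $1\le q\le2$. With Lemma 2.1, it gives
$$
\mathbb E|M_{k\wedge\tau}-1|^q\le C\langle F\rangle\le C\Big(\sum_iw_{0,i}^q+(k+m)\nu^{2q}\Big).
$$
The first time at which $|M_l-1|\ge\theta$ is at most $\tau$. Doob's maximal inequality for the stopped martingale completes the proof. ∎

### 2.3 Upper bound on the horizon

*Proof of Theorem 1.3.* Take $R=2$, the critical exponent $q=1/(2-\gamma_n)$, and $\epsilon^2=\lambda/m$, where $\lambda\in(0,1]$ will be chosen. We show that $F$ has positive drift on $\{k<\tau\}$.

For $j\ne i$, let $d_{ij}=r^{-1/2}(y_i-h_{ij})-y_i$. By (2), $\sum_{j:j\ne i}d_{ij}=\rho y_i$, where
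$$
\rho=m\sqrt r-m+1\in\Big[\frac1{2q}-\frac1n,\ \frac1{2q}\Big].
$$
The martingale property gives $\sum_{i\ne j}(y_i+d_{ij})^2=m\gamma_nM_k$. Expanding the square,
$$
\sum_{i\ne j}d_{ij}^2=(1-2\rho)\gamma_nM_k\ge(\gamma_n-1)/2.
$$
Since $\phi''\ge2\epsilon^{2q-2}$ and $\phi(0)\ge0$, it follows that
$$
m(\mathbb E_kF_{k+1}-F_k)\ge\sum_i\big(\rho y_i\phi'(y_i)-\phi(y_i)\big)+\tfrac12(\gamma_n-1)\epsilon^{2q-2}.
$$
We have $y\phi'(y)/(2q)-\phi(y)=-\epsilon^2(y^2+\epsilon^2)^{q-1}$. Also $\sum_i(y_i^2+\epsilon^2)\le4$. This gives $\sum_iy_i\phi'(y_i)\le64$ and, by Jensen's inequality, $\sum_i(y_i^2+\epsilon^2)^{q-1}\le4m^{2-q}$. Therefore
$$
m(\mathbb E_kF_{k+1}-F_k)\ge m^{1-q}\Big(\tfrac12(\gamma_--1)\lambda^{q-1}-4\lambda\Big)-\frac{64}n.
$$
The exponent $q$ is bounded away from $2$. For small $\lambda$ and large $n$, the right side is thus at least $cm^{1-q}$.

Finally, $M_{N\wedge\tau}\le2/r$, so $F_{N\wedge\tau}\le C$. Hence $cm^{-q}\,\mathbb E(N\wedge\tau)\le C$, and we let $N\to\infty$. ∎

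## 3. Limit Laws

In this section we prove Theorem 1.4 by computing the limit of $\mathbb EM_k^s$ for $0<s<1$. We use the perturbed test function method [10]. For each row, we add to $M_k^s$ a correction for the effect that its residual entry will have until the row is next sampled.

Fix $s\in(0,1)$ and $t>0$. Put $K=K_n$, $N=\lfloor tK\rfloor$, $R=\log n$ and $\xi=2-\gamma$. Fix $0<\kappa\le\delta(\beta-1)/10$ and set $q=\beta-\kappa s/4$. Then
$$
1<q<2,\qquad q\xi<1,\qquad \delta(q-1)\ge5\kappa,\qquad q-1\ge10\kappa .
$$
We take $n$ large and apply Lemma 2.1 with $\gamma_\pm$ close to $\gamma$, so that $\nu\le\epsilon\prec n^{-1/2}$.

By (A2), $F_0\le C$ and $P_0\prec n^{-\delta(q-1)}+n^{1-q}\prec n^{-5\kappa}$. Lemma 2.1 gives
$$
\langle F\rangle\prec n^{\beta-q}=n^{\kappa s/4},\qquad\langle P\rangle\prec n^{-5\kappa},\qquad \mathbb E[F_N;N<\tau]\prec n^{1-q}. \tag{4}
$$
Before time $\tau$, replacing $\mathbf z_k$ by $\hat{\mathbf z}_k=\mathbf z_k/\|\mathbf z_k\|$ or inserting a factor $M_k^s$ costs only a power of $R$. So (4) survives both changes. In particular,
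$$
\mathcal E:=n^{-\kappa s/2}F+n^\kappa P\quad\text{satisfies}\quad\langle M^s\mathcal E(\hat{\mathbf z})\rangle\prec n^{-\kappa s/4}. \tag{5}
$$
We call a function of a unit vector *negligible* if it is $O_\prec(\mathcal E)$.

For a unit vector $\mathbf z$, write $w_i=y_i^2$. Then $\sum_iw_i=\gamma_n$ and $F\ge\sum_iw_i^q\ge n^{1-q}$. Moreover,
$$
\sum_{j:j\ne i}h_{ij}^2=\frac{\gamma_n-1}n+(\mathbf{Qw})_i,\qquad \|\mathbf{Qw}\|_q\le Cn^{-5\kappa}F^{1/q}. \tag{6}
$$
The inequality follows by Riesz–Thorin interpolation between $\|\mathbf Q\|_{1\to1}\le2(\gamma_n-1)$ and $\|\mathbf Q\|_{2\to2}\le n^{-\delta}$.

### 3.1 A corrected moment of the error

Since $dW/dT=\gamma-1+\xi W$, integration by parts gives
$$
\mathbb Ef(W)=f(0)+\mathbb E\big[(\gamma-1+\xi W)f'(W)\big] \tag{7}
$$
whenever $f'$ is bounded and continuous on $[0,\infty)$. The variable $W$ has a bounded density on $[0,1]$, and $\mathbb EW^q<\infty$. If $\gamma>3/2$, then $\operatorname{Var}W=1/(2\gamma-3)$. If $\gamma\le3/2$, its density is $\beta(\beta-1)^\beta(\beta-1+x)^{-\beta-1}$.

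For $w\in[0,1]$, define
$$
g(w)=\mathbb E(1-w+wW)^s-1,\qquad\psi(y)=g(y^2).
$$
For $\beta<2$, let $J=\int_0^\infty(1+x)^{s-2}x^{1-\beta}dx$.

**Lemma 3.1.**

*(a) We have $|g^{(l)}(w)|\le Cw^{q-l}$ on $(0,2/3]$ for $0\le l\le3$. Also $g\in C^1[0,1]$, and $g'$ is $s$-Hölder on $[1/8,1]$.*

*(b) On $[0,1]$, $\ w(\xi-w)g'(w)-(1-sw)(1+g(w))+(1-w)^s=0$.*

*(c) As $y\to0$,*
$$
\frac{\psi''(y)}{s(s-1)}\sim\begin{cases}(4\beta-2)\beta(\beta-1)^{\beta-1}J\,|y|^{2\beta-2},&\gamma<3/2,\\ 12y^2\log(1/y^2),&\gamma=3/2,\\ 6y^2/(2\gamma-3),&\gamma>3/2.\end{cases}
$$

*Proof.* Let $X=1+w(W-1)$. For $0<w<1$ and $l\ge1$,
$$
g^{(l)}(w)=s(s-1)\cdots(s-l+1)\,\mathbb E\big[X^{s-l}(W-1)^l\big].
$$

(a) If $w\le2/3$, then $X\ge\max\{1/3,\,w|W-1|/2\}$. Thus $X^{s-l}\le C(w|W-1|)^{q-l}$ for $l=2,3$, which proves those two bounds. The others follow from $g(0)=g'(0)=0$. For $w\ge2/3$, splitting the expectation at $W=1$ gives
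$$
|g''(w)|\le C+C\int_0^1(1-w+wx)^{s-2}dx\le C(1-w)^{s-1}.
$$
This proves the remaining claims.

(b) For $w<1$, equation (7) gives $1+g=(1-w)^s+s\,\mathbb E[X^{s-1}(w+\xi(X-1))]$. Substitute $s\,\mathbb E[X^{s-1}(X-1)]=wg'$ and $s\,\mathbb EX^{s-1}=s(1+g)-wg'$. The case $w=1$ follows by continuity.

(c) If $\gamma>3/2$, then $g''(w)\to s(s-1)\operatorname{Var}W$. Otherwise, substituting $x=w(W-1)$ on $\{W\ge1\}$ gives
$$
\frac{g''(w)}{s(s-1)}=\beta(\beta-1)^\beta w^{\beta-2}\int_0^\infty\frac{(1+x)^{s-2}x^2}{(x+\beta w)^{\beta+1}}dx+O(1).
$$
The integral tends to $J$ if $\beta<2$, and is asymptotic to $\log(1/w)$ if $\beta=2$. In every case $g'(w)\sim wg''(w)/(\beta-1)$. Now use $\psi''(y)=2g'(y^2)+4y^2g''(y^2)$. ∎

For $y^2\le M$, put $H(M,y)=M^sg(y^2/M)$, with $H(0,0)=0$. The corrected moment is
$$
V(\mathbf z)=\|\mathbf z\|^{2s}+\sum_iH\big(\|\mathbf z\|^2,\langle\mathbf a_i,\mathbf z\rangle\big).
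$$
It is homogeneous of degree $2s$. On unit vectors, $|V-1|\le C\sum_iw_i^q\le C$.

**Lemma 3.2.** *For unit vectors $\mathbf z$,*
$$
\sum_jV(\mathbf z-y_j\mathbf a_j)=(m-s\gamma_n)V(\mathbf z)+\frac{\gamma_n-1}{2n}\sum_{i:\,w_i\le n^{\kappa-1}}\psi''(y_i)+O_\prec(\mathcal E).
$$

*Proof.* **Step 1: the first-order terms cancel.** We have
$$
V(\mathbf z-y_j\mathbf a_j)=(1-w_j)^s+\sum_{i:i\ne j}H(1-w_j,y_i-h_{ij}).
$$
For $i\ne j$, define the Taylor remainder
$$
\Delta_{ij}=H(1-w_j,y_i-h_{ij})-H(1,y_i)+w_j\,\partial_MH(1,y_i)+h_{ij}\,\partial_yH(1,y_i).
$$
With $g$ and $g'$ evaluated at $w_i$, we have $\partial_MH(1,y_i)=sg-w_ig'$ and $y_i\partial_yH(1,y_i)=2w_ig'$. By (2),
$$
\sum_{j:j\ne i}\big(H(1-w_j,y_i-h_{ij})-\Delta_{ij}\big)=(m-s\gamma_n)g-(1-sw_i)g+w_i(2-\gamma_n-w_i)g'.
$$
Also $\sum_j(1-w_j)^s=m-s\gamma_n+\sum_j[(1-w_j)^s-1+sw_j]$. Lemma 3.1(b) therefore gives the exact identity
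$$
\sum_jV(\mathbf z-y_j\mathbf a_j)=(m-s\gamma_n)V(\mathbf z)+(\gamma-\gamma_n)\sum_iw_ig'(w_i)+\sum_{i\ne j}\Delta_{ij}.
$$
The middle term is $O(n^{-\delta}F)$, so it is negligible.

**Step 2: pairs containing a large weight.** Call $l$ *heavy* if $w_l>1/4$, and *light* otherwise. For heavy $l$, let $F^{(l)}=\sum_{i:i\ne l}\phi(y_i)$, which is at most $C$.

First take $j=l$. Put $M'=1-w_l$ and $S=\sum_{i:i\ne l}|y_i-h_{il}|^{2q}$. Then $S\le CF^{(l)}$, and $S\le\gamma_n(M')^q$ by (2). If $M'>0$, then
$$
\sum_{i:i\ne l}|H(M',y_i-h_{il})|\le C(M')^{s-q}S\le CS^{s/q}.
$$
If $M'=0$, the sum vanishes. The other three terms of $\Delta_{il}$ are $O(\phi(y_i))$.

Next take $i=l$ and $j$ light. The segment from $(1,y_l)$ to $(1-w_j,y_l-h_{lj})$ lies in $\{3/4\le M\le1,\ M/8\le y^2\le M\}$, where $\nabla H$ is $s$-Hölder. Thus $|\Delta_{lj}|\le C(w_j+|h_{lj}|)^{1+s}$. By (2) and the Cauchy–Schwarz inequality, $\sum_{j:j\ne l}(w_j+|h_{lj}|)\le2\gamma_n$. Each summand is at most $2(w_j+\epsilon^2)\le2(F^{(l)})^{1/q}$.

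Together, these two cases contribute at most
$$
C(F^{(l)})^{s/2}\le C\phi(y_l)\big(n^{-\kappa s/2}+n^\kappa F^{(l)}\big).
$$
Here we used $\phi(y_l)\ge4^{-q}$ and split according to whether $F^{(l)}\le n^{-\kappa}$. The sum over heavy $l$ is at most $C\mathcal E$.

**Step 3: pairs of light indices.** All relevant points now satisfy $M\ge3/4$ and $y^2/M\le2/3$. There, Lemma 3.1(a) gives
$$
|\partial_M^2H|\le C|y|^{2q},\quad|\partial_M\partial_yH|\le C|y|^{2q-1},\quad|\psi''|\le C|y|^{2q-2},\quad|\psi'''|\le C|y|^{2q-3}.
$$
Treating $|h|\ge|y|/2$ and $|h|<|y|/2$ separately, the last two bounds imply
$$
|\psi''(y-h)-\psi''(y)|\le C|h|^{q-1}(|y|+|h|)^{q-1}.
$$
Put $p_i=|y_i|+\epsilon$. Expanding first in $M$ and then in $y$ yields
$$
\big|\Delta_{ij}-\tfrac12\psi''(y_i)h_{ij}^2\big|\le C\Big(p_i^{2q}w_j^2+p_i^{2q-1}\nu w_j^{3/2}+p_i^{q-1}\nu^{q+1}w_j^{(q+1)/2}\Big).
$$
Jensen's inequality gives $\sum_ip_i^a\prec n^{1-a/2}$ for $0\le a\le2$. Each of the three terms is therefore negligible when summed over $i\ne j$:

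- The first sums to at most $CP$.
- The second is at most $n^\kappa p_i^{2q}w_j^2+n^{-\kappa}p_i^{2q-2}\nu^2w_j$. Its sum is $O_\prec(n^\kappa P+n^{-\kappa}n^{1-q})$, and $n^{1-q}\le F$.
- For the third, $\sum_jw_j^{(q+1)/2}\le\sqrt{\gamma_nF}$. Its sum is $O_\prec(n^{1-q}\sqrt F)$, and $n^{1-q}\sqrt F\le n^{(1-q)/2}F$.

**Step 4: the main term.** What remains is the sum of $\frac12\psi''(y_i)h_{ij}^2$ over light pairs. There are at most $CF$ heavy indices, so allowing heavy $j$ changes the sum by $O_\prec(n^{1-q}F)$. By (6) and Hölder's inequality, replacing $\sum_{j:j\ne i}h_{ij}^2$ by $(\gamma_n-1)/n$ costs at most
$$
C\sum_iw_i^{q-1}|(\mathbf{Qw})_i|\le Cn^{-5\kappa}F.
$$
Finally, the light indices with $w_i>n^{\kappa-1}$ contribute at most $Cn^{-1}\sum_{i:\,w_i>n^{\kappa-1}}w_i^{q-1}\le Cn^{-\kappa}F$. All three errors are negligible. ∎

### 3.2 The distribution of the residual entries

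Let $u_{k,i}=\sqrt n\,\langle\mathbf a_i,\hat{\mathbf z}_k\rangle$. Define a finite measure $\pi_n$ on $\mathbb R$ by
$$
\pi_n(f)=\frac1K\,\mathbb E\sum_{k<N\wedge\tau}M_k^s\cdot\frac1m\sum_if(u_{k,i}).
$$
By (2), (4) and $\mathbb EM_k^s\le1$,
$$
\pi_n(u^2)=\pi_n(1)\le t,\qquad \pi_n\big(u^2\mathbf 1_{u^2>n^\kappa}\big)\le n^{-\kappa(q-1)}\pi_n(|u|^{2q})\prec n^{-\kappa(q-1)}. \tag{8}
$$
This is all we need when $\gamma\ge3/2$. The stable case requires the limiting distribution of the entries, which is that of $\sqrt W\zeta$ with $W$ and $\zeta$ independent.

**Lemma 3.3.** *If $\gamma<3/2$, then*
$$
\pi_n(|u|^{2\beta-2})=(\beta-1)^{\beta-1}\,\mathbb E|\zeta|^{2\beta-2}\;\pi_n(1)+o(1).
$$

*Proof.* Fix $f\in C_c^\infty(\mathbb R)$ and put
$$
\mathcal Lf(u)=\tfrac{\gamma-1}2f''(u)+\tfrac\xi2uf'(u)+f(0)-f(u).
$$
We first show that $\pi_n(\mathcal Lf)\to0$. Let $\tilde H(M,y)=M^sf(y\sqrt{n/M})$, with $\tilde H(0,0)=0$, and let $U(\mathbf z)=\frac1m\sum_i\tilde H(\|\mathbf z\|^2,y_i)$.

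For unit $\mathbf z$ and $i\ne j$, with $f,f',f''$ evaluated at $u_i=\sqrt n\,y_i$,
$$
\tilde H(1-w_j,y_i-h_{ij})=f-w_j\big(sf-\tfrac12u_if'\big)-\sqrt n\,h_{ij}f'+\tfrac n2h_{ij}^2f''+O_\prec(w_j^{3/2}).
$$
For $w_j\le1/2$ this is Taylor's formula, because $\sqrt n\,h_{ij}\prec w_j^{1/2}$. For $w_j>1/2$, every term is $O_\prec(1)$. For $j=i$, the left side is $f(0)+O(w_i)$. Summing with (2) and (6),
$$
\sum_jU(\mathbf z-y_j\mathbf a_j)=(m-s\gamma_n)U(\mathbf z)+\frac1m\sum_i\mathcal Lf(u_i)+O_\prec\Big(n^{-\delta}+\sum_jw_j^{3/2}+\|\mathbf{Qw}\|_1\Big).
$$
Let $\Theta=n^{q-1}F\ge1$. Then $\sum_jw_j^{3/2}\le\gamma_nF^{1/(2q)}\le Cn^{-\kappa}\Theta$, and $\|\mathbf{Qw}\|_1\le m^{1-1/q}\|\mathbf{Qw}\|_q\le Cn^{-\kappa}\Theta$. So the error is $O_\prec(n^{q-1-\kappa}F)$.

By homogeneity and $r^{-s}(1-s/n)=1+O(n^{-2})$, on $\{k<\tau\}$ we have
$$
\mathbb E_kU(\mathbf z_{k+1})-U(\mathbf z_k)=\frac{M_k^s}m\Big(\frac1m\sum_i\mathcal Lf(u_{k,i})+O_\prec\big(n^{q-1-\kappa}F(\hat{\mathbf z}_k)\big)\Big).
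$$
Sum over $k<N\wedge\tau$ and take expectations. The left side telescopes to $O(1)$. By (4),
$$
\pi_n(\mathcal Lf)\prec n^{1-\beta}\big(1+n^{q-1-\kappa}n^{\beta-q}\big)=n^{1-\beta}+n^{-\kappa}.
$$

By (8), every subsequence of $(\pi_n)$ has a weak limit point $\pi$ with finite second moment. It satisfies $\pi(\mathcal Lf)=0$ for $f\in C_c^\infty$. Smooth truncation and dominated convergence extend this to $f(u)=e^{\mathrm i\theta u}$. The Fourier transform of $\pi$ therefore solves
$$
\tfrac\xi2\,\theta\,\hat\pi'(\theta)=\big(1+\tfrac{\gamma-1}2\theta^2\big)\hat\pi(\theta)-\hat\pi(0).
$$
By (7), the function $\hat\pi(0)\,\mathbb Ee^{-\theta^2W/2}$ solves the same equation. On each half-line, the difference of two solutions is a multiple of $|\theta|^{2/\xi}e^{(\gamma-1)\theta^2/(2\xi)}$. Both solutions are bounded, so they agree. Thus $\pi$ is $\pi(1)$ times the law of $\sqrt W\zeta$.

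Since $2\beta-2<2$, the function $|u|^{2\beta-2}$ is uniformly integrable by (8). Finally,
$$
\mathbb EW^{\beta-1}=(\beta-1)^{\beta-1}\int_0^\infty\frac{\beta x^{\beta-1}}{(1+x)^{\beta+1}}dx=(\beta-1)^{\beta-1}. \qquad∎
$$

### 3.3 The limit law of the error

*Proof of Theorem 1.4, Part (a).* Let
$$
\ell_n=r^{-s}\Big(1-\frac sn\Big)-1\sim-\frac{s(s-1)}{2n^2},\qquad \chi_n(u)=\frac{K(\gamma_n-1)}{2n}\,\psi''\Big(\frac u{\sqrt n}\Big)\mathbf 1_{u^2\le n^\kappa}.
$$
Apply Lemma 3.2 at $\hat{\mathbf z}_k$, multiply by $r^{-s}M_k^s/m$, and sum over $k<N\wedge\tau$. Using (4), (5) and $|V(\hat{\mathbf z}_k)-1|\le CF(\hat{\mathbf z}_k)$, we get
$$
\mathbb EV(\mathbf z_{N\wedge\tau})-V(\mathbf z_0)=K\ell_n\,\pi_n(1)+r^{-s}\pi_n(\chi_n)+o(1). \tag{9}
$$
The asymptotics of Lemma 3.1(c) hold uniformly on $u^2\le n^\kappa$, and (8) allows us to remove this cutoff. We evaluate the right side of (9) in each regime.

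*Case $\gamma>3/2$.* Here $\chi_n(u)\sim\frac{3(\gamma-1)}{2\gamma-3}s(s-1)u^2$ and $K\ell_n\to-s(s-1)/2$. Since $\frac{3(\gamma-1)}{2\gamma-3}-\frac12=\frac{4\gamma-3}{4\gamma-6}$, we obtain $\Lambda(s)\pi_n(1)+o(1)$.

*Case $\gamma=3/2$.* Here $K\ell_n\to0$ and $\chi_n(u)\sim3s(s-1)u^2(1-\log u^2/\log n)$. On $u^2\le n^\kappa$, we have $-1\le u^2\log u^2\le\kappa u^2\log n$. We obtain $\Lambda(s)\pi_n(1)$ up to an error of at most $\kappa t+o(1)$.

*Case $\gamma<3/2$.* Here $K\ell_n\to0$ and $\gamma-1=(\beta-1)/\beta$, so
$$
\chi_n(u)\sim s(s-1)(2\beta-1)(\beta-1)^\beta J\,|u|^{2\beta-2}.
$$
By Lemma 3.3 and $(2\beta-1)\mathbb E|\zeta|^{2\beta-2}=\mathbb E|\zeta|^{2\beta}$, the coefficient of $\pi_n(1)$ is $c_\beta\,s(s-1)J/(\beta-1)$. Two integrations by parts show that this equals $\Lambda(s)$.

It remains to remove the stopping time and the correction. Since $M_k^s$ is a supermartingale and $\mathbb E[M_\tau;\tau\le k]\le1$,
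$$
\mathbb E[M_k^s;\tau\le k]\le\mathbb E[M_\tau^s;\tau\le k]\le R^{-s}+R^{s-1}\to0,
$$
uniformly in $k$. Put $a_n(t)=\mathbb EM_{\lfloor tK\rfloor}^s$. The last display and the last bound in (4) give
$$
\mathbb EV(\mathbf z_{N\wedge\tau})=a_n(t)+o(1),\qquad\pi_n(1)=\int_0^ta_n(v)\,dv+o(1).
$$
By (A2), $V(\mathbf z_0)\to1+g(\omega)$. The function $a_n$ does not depend on $\kappa$, which can be taken arbitrarily small. Hence, for every $t>0$,
$$
a_n(t)=1+g(\omega)+\Lambda(s)\int_0^ta_n(v)\,dv+o(1).
$$
Let $d(t)=\limsup_n|a_n(t)-(1+g(\omega))e^{t\Lambda(s)}|$. Since $0\le a_n\le1$, the reverse Fatou lemma gives $d(t)\le|\Lambda(s)|\int_0^td(v)\,dv$. Grönwall's inequality gives $d=0$. Thus
$$
\mathbb EM_{\lfloor tK\rfloor}^s\to\mathbb E\big[\big((1-\omega+\omega W)Z_t\big)^s\big]\qquad\text{for all }0<s<1. \tag{10}
$$
The variables $M_{\lfloor tK\rfloor}$ have mean one, so they are tight and their $s$th powers are uniformly integrable. Every weak limit therefore has the moments in (10). These determine its restriction to $(0,\infty)$, by uniqueness of Mellin transforms, and hence determine the law. ∎

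*Proof of Theorem 1.4, Part (b).* The sequence $\mathbb E\sqrt{M_k}$ is nonincreasing in $k$, and $\Lambda(1/2)<0$. If $k/K\to0$, then (10) gives $\mathbb E\sqrt{M_k}\to1$. By the Cauchy–Schwarz inequality,
$$
\mathbb E|M_k-1|\le2\big(2-2\,\mathbb E\sqrt{M_k}\big)^{1/2}\to0,
$$
and Doob's inequality gives the first claim. If $k/K\to\infty$, then (10) gives $\mathbb E\sqrt{M_k}\to0$. The maximal inequality for the nonnegative supermartingale $\sqrt{M_l}$ gives the second claim. ∎

**Remark.** The choice $\mathbf e_0=\mathbf a_1$ satisfies (A2) with $\omega=1$, and the limit is $WZ_t$. This is not concentrated even as $t\to0$, so Part (b) needs its condition on the initial weights.

### 3.4 Equiangular and Hadamard frames

For an equiangular tight frame, $G_{ij}^2=\nu^2=(\gamma_n-1)/(m-1)$ for all $i\ne j$, and $\|\mathbf Q\|=\nu^2$. Thus (A1) holds whenever $\gamma_n\to\gamma>1$ at a polynomial rate.

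For an arbitrary $\gamma>1$, let $m=2^d$. Form $S\subset\mathbb Z_2^d$ by keeping each element independently with probability $1/\gamma$. Put $n=|S|$ and
$$
A_{xv}=(-1)^{x\cdot v}/\sqrt n,\qquad x\in\mathbb Z_2^d,\ v\in S.
$$
This subsampled Hadamard matrix is a unit-norm tight frame. The matrix $\mathbf Q$ is a convolution operator on $\mathbb Z_2^d$. Its eigenvalues are $0$ and $m|S\cap(S+v)|/n^2-1$ for $v\ne0$.

For $v\neq0$, the number $|S\cap(S+v)|$ is twice a sum of $m/2$ independent Bernoulli variables with mean $\gamma^{-2}$. For $x\ne0$, the sum $\sum_{v\in S}(-1)^{x\cdot v}$ has mean zero and independent bounded terms. Hoeffding's inequality and a union bound show that $|\gamma_n-\gamma|$, $\nu$ and $\|\mathbf Q\|$ are all $O(\sqrt{\log m/m})$ with probability tending to one. Hence (A1) holds with any $\delta<1/2$.

## 4. Conclusions

We have determined how long the RK error follows its mean on incoherent, perfectly conditioned systems satisfying (A1), and how it is distributed when it stops doing so. The aspect ratio $3/2$ separates lognormal from stable behavior. Below this ratio, the relative variance grows long before concentration fails, and the horizon has an exponent that varies continuously with $m/n$.

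The results concern exact arithmetic and exactly tight frames. Tightness enters through (2), which makes the drift of each residual entry depend on that entry alone. Finding the horizon for a general spectrum is a natural next problem. Another is the effect of relaxation, under which a sampled residual entry is only partly reset.
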